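\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\trho}{\tilde{\rho}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\tu}{\tilde{u}}

\begin{document}
\title{A Short Proof of the Convex Formulation of\\ Overparameterized Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang, Gu, Zhang and Zhang showed that training an infinitely wide deep neural network with an $\ell_{1,2}$ regularizer becomes a convex problem after a reparameterization called neural feature repopulation. We give a short proof of this theorem. Repopulation preserves the signed measure formed by the incoming weights of each neuron. This makes the output linear and, after completing a square, makes the penalty of each hidden layer a supremum of affine functions. The argument also yields a convex formulation that needs no reference distribution. We further reprove their variance formula for sampled finite networks, which motivates the regularizer and has the longest proof in their paper. It follows from one moment bound and one telescoping identity, under a moment condition whose order no longer grows with the depth.
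\end{abstract}

\section{Introduction}

The training objective of a Deep Neural Network (DNN) is not convex in the weights. With one infinitely wide hidden layer, convexity is restored by optimizing over the distribution of the neurons. With several hidden layers this fails, since the lower distributions sit inside the activation functions. \citet{FGZZ}, cited below as FGZZ, overcame this by \emph{neural feature repopulation} (NFR). Their main result is that NFR turns the $\ell_{1,2}$-regularized objective of a continuous DNN into a convex function (their Theorem~5, which rests on their Theorems~3 and~4). Their Theorems~1 and~2 connect the continuous model to finite networks and lead to this regularizer.

This paper proves all five theorems from the definitions. The main proof rests on one observation. A neuron with weights $w$ over a layer with distribution $\rho$ acts only through the signed measure $w\,d\rho$, and NFR leaves this measure unchanged. Hence the features are unchanged. The measure $|w|\,d\rho$ is unchanged too, and the identity $A^2=\sup_t(2tA-t^2)$ then writes the penalty as a supremum of affine functions of the distributions.

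Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:discrete} recalls discrete DNNs. Section~\ref{sec:continuous} defines continuous DNNs and states the two approximation theorems. Section~\ref{sec:nfr} states the main theorem and two extensions, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices. That of the main theorem is Appendix~\ref{app:main}, which uses only the two-line Lemma~\ref{lem:square}.

Our contributions are the following.
\begin{itemize}
\item We prove the convex formulation (Theorem~\ref{thm:main}) without carrying changes of variables through the layers, expanding the regularizer in densities, or computing a Hessian. The other exponents allowed by FGZZ take a few more lines (Theorem~\ref{thm:exponents}).
\item We replace the long proofs of the approximation theorems (Theorems~\ref{thm:consistency} and~\ref{thm:variance}) by about two pages. The variance formula then needs moments of order $2(1+\alpha)$ in place of $2(1+\alpha)^L$.
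\item The same convexity argument covers all continuous DNNs at once, with no reference distribution (Theorem~\ref{thm:free}). This extension is not needed for the results of FGZZ.
\end{itemize}

\noindent\textbf{Notations.} We write $[m]=\{1,\dots,m\}$ and $a\vee b=\max(a,b)$. The Euclidean norm is $\|\cdot\|$, and $\|X\|_q=(\E\|X\|^q)^{1/q}$. For a measure $\mu$, we write $\mu[\varphi]=\int\varphi\,d\mu$, $p\mu$ for the measure with density $p$, $\tau_\#\mu$ for the pushforward by $\tau$, and $|\mu|$ for the total variation measure. Convex functions may take the value $+\infty$, and $0\cdot\infty=0$. Theorem numbers of FGZZ refer to the arXiv version of November 2019.

\section{Related Work}\label{sec:related}

Table~\ref{tab:compare} compares the steps of the original proofs with those used here.

\begin{table}[t]
\centering
\caption{Ingredients of the Proofs}\label{tab:compare}
\smallskip
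\begin{tabular}{p{2.3cm}|p{7.3cm}|p{5.2cm}}
\hline\hline
Result & FGZZ & This paper\\ \hline
Convex formulation & layerwise changes of variables; expansion in densities; Hessian of $x^a/y^b$ & one identity of measures; completing a square\\ \hline
Consistency & unrolled recursion; truncation & one moment bound\\ \hline
Variance & linearized network; sum over pairs of paths; grouping of paths for Rosenthal's inequality; recursion in depth and moment order & the same moment bound; one telescoping identity\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Mean Field View for Over-parameterized NNs}
For one hidden layer, convexity in the distribution of the neurons is the basis of \citet{MMN} and \citet{CB}. \citet{Welper} shows that the expected error of a sampled shallow network is convex in the sampling distribution. We describe a deep network by weight kernels on arbitrary probability spaces, as \citet{NP} and \citet{EW} do. Deep networks are built recursively from signed measures in the function spaces of \citet{EW} and \citet{HSB}. Theorem~\ref{thm:free} uses a construction of that kind.

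\citet{PN} prove a Gaussian limit for the sampling error studied here, also along training. They assume bounded smooth activations, sub-Gaussian weights and equal widths. Our identity \eqref{eq:telescope} is a first-order expansion in the sense of \citet{vM}. It is arranged by layers, like the local error decompositions for particle methods \citep{DelMoral}.

\subsection{Neural Feature Repopulation for Over-parameterized NNs}
NFR is due to \citet{FDZ} for two-level networks and to FGZZ for deep ones. In particular, the idea of absorbing a density into the weights is theirs. \citet{Gu} give a convex reformulation for convolutional networks. \citet[Theorem~5]{FLYZ} give one for $\ell_{1,r}$ regularizers, with neurons indexed by their values on the training set and distributions equivalent to Lebesgue measure.

Lemma~\ref{lem:square} is a classical dual formula for convex functionals of measures \citep{Rock}, familiar from optimal transport \citep{BB}. See \citet{Comb} for the underlying perspective functions. We claim no novelty for this formula.

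\section{Discrete Deep Neural Networks}\label{sec:discrete}

A discrete DNN has widths $m_0=d,m_1,\dots,m_L$ and Borel activations $h_1,\dots,h_L:\R\to\R$. On an input $x\in\R^d$ it starts from $\hat f_{0,k}=x_k$ and computes
\begin{equation}\label{eq:discrete}
\hat f_{\ell,j}=h_\ell\Big(\frac1{m_{\ell-1}}\sum_{k=1}^{m_{\ell-1}}w^{(\ell)}_{j,k}\hat f_{\ell-1,k}\Big),
\qquad
\hat f=\frac1{m_L}\sum_{j=1}^{m_L}u_j\hat f_{L,j}\in\R^K .
\end{equation}

\section{Continuous Deep Neural Networks}\label{sec:continuous}

\subsection{Continuous DNN Formulation}
A continuous DNN $(\rho,w,u)$ consists of probability spaces of nodes $(\cZ_\ell,\rho_\ell)$ for $0\le\ell\le L$, jointly measurable weights $w:\cZ_\ell\times\cZ_{\ell-1}\to\R$ for $\ell\in[L]$, and a measurable $u:\cZ_L\to\R^K$. The measure $\rho_0$ is always uniform on $\cZ_0=[d]$. The features and the output are given by $f_0(k;x)=x_k$ and
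\begin{equation}\label{eq:forward}
g_\ell(z;x)=\int f_{\ell-1}(\zeta;x)\,w(z,\zeta)\,d\rho_{\ell-1}(\zeta),\qquad
f_\ell=h_\ell(g_\ell),\qquad
f(x)=\int f_L(\cdot;x)\,u\,d\rho_L .
\end{equation}
These integrals are required to converge absolutely. Outside Section~\ref{sec:free}, convergence at almost every node is enough.

FGZZ work in a special case, which we call the \emph{function model}. There $\cZ_\ell$ is the class of measurable functions on $\cZ_{\ell-1}$, and $w(z,\zeta)=z(\zeta)$.

The objective is
\[
Q=J(f)+\sum_{\ell=1}^L\lambda_\ell R_\ell+\lambda_uR_u,
\qquad J(f)=\E_{x,y}\,\phi(f(x),y),
\]
where $\lambda_\ell,\lambda_u\ge0$ and
\[
R_\ell=\int r_2\Big(\int r_1\big(w(z,\zeta)\big)\,d\rho_\ell(z)\Big)d\rho_{\ell-1}(\zeta),
\qquad R_u=\int r_u(u)\,d\rho_L .
\]
We take $J$ to be well defined with values in $(-\infty,\infty]$, as it is when $\phi$ is bounded below. The \emph{$\ell_{1,2}$ regularizer} is the choice $r_1(s)=|s|$, $r_2(s)=s^2$, $r_u(u)=\|u\|^2$.

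\subsection{Assumptions}
The following assumptions are those of FGZZ. They are used only in this section, where we fix $x$ and drop it from the notation. Let $z_1,\dots,z_L$ be independent with laws $\rho_1,\dots,\rho_L$, and put
\[
W_\ell=\big(\|u(z_L)\|\vee1\big)\prod_{i=\ell+1}^L\big(|w(z_i,z_{i-1})|\vee1\big),
\qquad
\xi_\ell(z,\zeta)=w(z,\zeta)f_{\ell-1}(\zeta)-g_\ell(z).
\]

\begin{assumption}[Bounded Gradient]\label{ass:lip}
Each $h_\ell$ is differentiable, and $|h_\ell'|\le c_0$.
\end{assumption}

\begin{assumption}[Continuous Gradient]\label{ass:holder}
For some $\alpha>0$, $|h_\ell'(s)-h_\ell'(t)|\le c_1|s-t|^\alpha$ for all $s,t,\ell$.
\end{assumption}

\begin{assumption}[$(q_0,q_1)$-Bounded Moments]\label{ass:moment}
$\E|W_\ell\,\xi_\ell(z_\ell,z_{\ell-1})|^{q_0}\le c_M$ for $2\le\ell\le L$, and $\E\|u(z_L)f_L(z_L)-f\|^{q_1}\le c_{M_1}$.
\end{assumption}

\subsection{Relationship between Discrete and Continuous DNNs}
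Draw nodes $z_{\ell,j}\sim\rho_\ell$ independently for $\ell\in[L]$ and $j\in[m_\ell]$, and let $z_{0,k}=k$. The sampled DNN is \eqref{eq:discrete} with $w^{(\ell)}_{j,k}=w(z_{\ell,j},z_{\ell-1,k})$ and $u_j=u(z_{L,j})$.

\begin{theorem}[Consistency; FGZZ, Theorem~1]\label{thm:consistency}
Let Assumptions~\ref{ass:lip} and~\ref{ass:moment} hold with $q_0=q_1>1$. For $2\le k\le L$, we have $\E|\hat f_{k,j}-f_k(z_{k,j})|\to0$ as $m_1,\dots,m_{k-1}\to\infty$. Moreover, $\E\|\hat f-f\|\to0$ as $m_1,\dots,m_L\to\infty$.
\end{theorem}

\subsection{Variance of Discrete Approximation}
Let $D_L=u$ and $\psi_L=uf_L-f$. For $2\le\ell\le L$, let
\begin{equation}\label{eq:back}
\begin{aligned}
D_{\ell-1}(\zeta)&=\int D_\ell(z)\,h_\ell'(g_\ell(z))\,w(z,\zeta)\,d\rho_\ell(z),\\
\psi_{\ell-1}(\zeta)&=\int D_\ell(z)\,h_\ell'(g_\ell(z))\,\xi_\ell(z,\zeta)\,d\rho_\ell(z).
\end{aligned}
\end{equation}
The function $D_\ell$ is the backpropagated derivative that FGZZ write as $\partial f/\partial z^{(\ell)}$. Like their statement, ours presupposes that it exists almost everywhere.

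\begin{theorem}[Variance; FGZZ, Theorem~2]\label{thm:variance}
Let Assumptions~\ref{ass:lip}--\ref{ass:moment} hold with $q_0=2(1+\alpha)$ and $q_1=2$, and let $m=\min_{\ell\in[L]}m_\ell$. Then
\[
\E\|\hat f-f\|^2=\sum_{\ell=1}^L\frac1{m_\ell}\int\|\psi_\ell\|^2\,d\rho_\ell
+\cO\big(m^{-2}+m^{-1-\alpha/2}\big).
\]
The implied constant depends only on $c_0,c_1,\alpha,c_M,c_{M_1}$ and $L$.
\end{theorem}

\begin{remark}
FGZZ assume $q_0=2(1+\alpha)^L$, which implies our hypothesis. Their displayed formula omits the factor $h_\ell'(g_\ell)$ from $\psi_{\ell-1}$. This is a misprint, as the factor appears in Step~2(iv) of their proof. To see that it is needed, take $L=2$, $h_2$ constant, and all weights above the first layer equal to $1$. Then $\hat f=f$, while the formula without the factor gives $\operatorname{Var}(f_1)/m_1$.
\end{remark}

\section{Neural Feature Repopulation}\label{sec:nfr}

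\subsection{The Formulation of Neural Feature Repopulation}
Fix the hidden layers of a reference network, with node spaces $(\bar\cZ_\ell,\sigma_\ell)$, weights $\bar w$ and features $\bar f_\ell$. FGZZ denote the sequence $\sigma$ by $\rho_0$. Let $\cP$ be the set of pairs $(\trho,\tu)$ such that
\begin{itemize}
\item each $\trho_\ell=p_\ell\sigma_\ell$ is a probability measure, with $0<p_\ell<\infty$ and $p_0=1$;
\item $\tu:\bar\cZ_L\to\R^K$ is measurable, and $\tu\bar f_L(\cdot;x)$ is $\sigma_L$-integrable for every $x$.
\end{itemize}
The set $\cP$ is convex.

\begin{definition}[Repopulation]\label{def:nfr}
A pair $(\trho,\tu)\in\cP$ is a \emph{repopulation} of $(\rho,w,u)$ if there are bimeasurable bijections $\tau_\ell:\cZ_\ell\to\bar\cZ_\ell$, with $\tau_0$ the identity, such that $\trho_\ell=(\tau_\ell)_\#\rho_\ell$ and
\begin{equation}\label{eq:nfr}
\bar w(\tau_\ell z,\tau_{\ell-1}\zeta)=w(z,\zeta)\,p_{\ell-1}(\tau_{\ell-1}\zeta),
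\qquad
\tu(\tau_L\zeta)=u(\zeta)\,p_L(\tau_L\zeta).
\end{equation}
\end{definition}

In the function model, \eqref{eq:nfr} says that $\tau_\ell z=p_{\ell-1}\cdot(z\circ\tau_{\ell-1}^{-1})$, and this is Definition~1 of FGZZ. They too require $\trho_\ell$ to be equivalent to $\sigma_\ell$, so every pair that they consider lies in $\cP$. They leave the measurability of evaluation and of the maps $\tau_\ell^{\pm1}$ implicit. We adopt that convention only when specializing to their model.

The repopulated objective is
\[
\tilde Q(\trho,\tu)=J\Big(\int\bar f_L\,\tu\,d\sigma_L\Big)+\sum_{\ell=1}^L\lambda_\ell\tilde R_\ell+\lambda_u\tilde R_u,
\]
where
\begin{equation}\label{eq:tR}
\tilde R_\ell=\int r_2\Big(\int r_1\Big(\frac{\bar w(z,\zeta)}{p_{\ell-1}(\zeta)}\Big)d\trho_\ell(z)\Big)d\trho_{\ell-1}(\zeta),
\qquad
\tilde R_u=\int r_u\Big(\frac{\tu}{p_L}\Big)d\trho_L .
\end{equation}
We can now state the main theorem.

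\begin{theorem}[Convex Formulation; FGZZ, Theorems~3--5]\label{thm:main}
\leavevmode
\begin{itemize}
\item[\textup{(i)}] If $(\trho,\tu)$ is a repopulation of $(\rho,w,u)$, then $f_\ell(z;x)=\bar f_\ell(\tau_\ell z;x)$, $f=\int\bar f_L\,\tu\,d\sigma_L$, $R_\ell=\tilde R_\ell$ and $R_u=\tilde R_u$. Hence $Q=\tilde Q(\trho,\tu)$.
\item[\textup{(ii)}] Every pair in $\cP$ is a repopulation of some continuous DNN. If the reference network is in the function model, this DNN can be taken in the function model.
\item[\textup{(iii)}] If $\phi$ is convex in its first argument, then for the $\ell_{1,2}$ regularizer $\tilde Q$ is jointly convex on $\cP$.
\end{itemize}
\end{theorem}

\subsection{Properties of Continuous DNN with Other Exponents}

\begin{theorem}[FGZZ, Theorem~9]\label{thm:exponents}
Part \textup{(iii)} of Theorem~\ref{thm:main} also holds for $r_1(s)=|s|^a$, $r_2(s)=|s|^b$ and $r_u(u)=\|u\|^c$, whenever $b,c\ge1$ and $1/b\le a\le1$.
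\end{theorem}

\subsection{Repopulation without a Reference Distribution}\label{sec:free}
Theorem~\ref{thm:main} concerns the networks that can be repopulated onto a given reference. We can remove this restriction by naming each neuron after its signed measure of incoming weights.

Let $\cY_0=[d]$ and $F_0(k;x)=x_k$. Let $\cY_\ell$ be the set of finite signed measures $y$ on $\cY_{\ell-1}$ that integrate every $F_{\ell-1}(\cdot;x)$, with the $\sigma$-algebra generated by the maps $y\mapsto y(B)$. Put
\[
F_\ell(y;x)=h_\ell\Big(\int F_{\ell-1}(\cdot;x)\,dy\Big).
\]
Let $\cC$ be the set of pairs $(\mu,v)$ such that
\begin{itemize}
\item $\mu_\ell$ is a probability measure on $\cY_\ell$, $\mu_0$ is uniform, and $y\ll\mu_{\ell-1}$ for $\mu_\ell$-almost every $y$;
\item $v\ll\mu_L$ is a finite $\R^K$-valued measure on $\cY_L$ that integrates every $F_L(\cdot;x)$.
\end{itemize}
For a nonnegative measure $\nu$ and a probability measure $\pi$, let
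\begin{equation}\label{eq:chi}
\chi(\nu,\pi)=\sup_t\Big\{2\int t\,d\nu-\int t^2\,d\pi\Big\},
\end{equation}
where $t$ ranges over bounded nonnegative measurable functions. Define
\[
\Phi(\mu,v)=J\Big(\int F_L\,dv\Big)+\sum_{\ell=1}^L\lambda_\ell\,\chi\Big(\int|y|\,d\mu_\ell(y),\,\mu_{\ell-1}\Big)+\lambda_u\,\chi(|v|,\mu_L).
\]

\begin{theorem}\label{thm:free}
Let $\phi$ be convex in its first argument, and use the $\ell_{1,2}$ regularizer. Then $\cC$ and $\Phi$ are convex. Every continuous DNN with $R_1,\dots,R_L,R_u<\infty$ gives a point of $\cC$ with the same output and $\Phi\le Q$. Every point of $\cC$ gives a continuous DNN with the same output and $Q=\Phi$. In particular, if all $\lambda_\ell$ and $\lambda_u$ are positive, then $\inf_\cC\Phi$ is the infimum of $Q$ over all continuous DNNs.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
The convex formulation of FGZZ follows from the invariance of the measures $w\,d\rho$, applied once to the output and once to the regularizer. Their variance formula follows by backpropagating the sampling error through the continuous network. We have not revisited their optimality conditions or their separate result on $\ell_{p,1}$ regularizers. As in their work, convexity refers to mixtures of distributions and does not by itself imply that gradient descent converges.

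\appendix

\section{Preliminary}

\subsection{Completing the Square}
\begin{lemma}\label{lem:square}
For a probability measure $\pi$ and a measurable function $A$ with values in $[0,\infty]$,
\[
\int A^2\,d\pi=\sup_t\int(2tA-t^2)\,d\pi,
\]
where $t$ ranges over bounded nonnegative measurable functions.
\end{lemma}
\begin{proof}
We always have $2tA-t^2\le A^2$. For $t=\min(A,n)$ we have $2tA-t^2\ge t^2$, which increases to $A^2$ as $n\to\infty$.
\end{proof}

\subsection{Marcinkiewicz--Zygmund Inequality}
For $q>1$ there is a constant $B_q$ such that $\E|\sum_jX_j|^q\le B_q\,\E(\sum_jX_j^2)^{q/2}$ for all independent centered real random variables $X_1,\dots,X_n$ \citep{MZ}. Apply convexity of $t^{q/2}$ if $q\ge2$, and subadditivity if $q\le2$. For identically distributed $X_j$ this gives
\begin{equation}\label{eq:mz}
\Big\|\frac1n\sum_{j=1}^nX_j\Big\|_q\le B_q^{1/q}\,n^{-s(q)}\,\|X_1\|_q,
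\qquad s(q)=\min\Big(\frac12,\,1-\frac1q\Big).
\end{equation}

\section{Proof of Theorem \ref{thm:consistency}: Consistency of Discretization}

Let $\hrho_\ell$ be the empirical measure of the nodes sampled in layer $\ell$, and let $\hrho_0=\rho_0$. Replacing $\rho$ by $\hrho$ in \eqref{eq:forward} defines functions $\hat g_\ell$ and $\hat f_\ell$ on all of $\cZ_\ell$, with $\hat f_{\ell,j}=\hat f_\ell(z_{\ell,j})$. Put
\[
\delta_\ell=\hat g_\ell-g_\ell,\qquad e_\ell=\hat f_\ell-f_\ell .
\]
These random functions depend only on the samples in layers below $\ell$. We have $\delta_1=e_1=0$, $|e_\ell|\le c_0|\delta_\ell|$, and
\begin{equation}\label{eq:rec}
\delta_\ell(z)=\hrho_{\ell-1}\big[\xi_\ell(z,\cdot)\big]+\hrho_{\ell-1}\big[w(z,\cdot)\,e_{\ell-1}\big],\qquad 2\le\ell\le L.
\end{equation}
Take the path $z_1,\dots,z_L$ of Assumption~\ref{ass:moment} to be independent of all samples.

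\begin{lemma}\label{lem:moment}
Under Assumptions~\ref{ass:lip} and~\ref{ass:moment} with $q_0=q>1$,
\[
\|W_\ell\,\delta_\ell(z_\ell)\|_q=\cO\Big(\sum_{k=1}^{\ell-1}m_k^{-s(q)}\Big),\qquad \ell\in[L].
\]
\end{lemma}
\begin{proof}
Put $z=z_\ell$ in \eqref{eq:rec} and multiply by $W_\ell$. Given the path, the first term is an average of i.i.d.\ centered variables. By \eqref{eq:mz}, applied conditionally, and Assumption~\ref{ass:moment}, its $L^q$ norm is $\cO(m_{\ell-1}^{-s(q)})$.

In the second term, each $z_{\ell-1,j}$ has the law of $z_{\ell-1}$ and is independent of $(e_{\ell-1},z_\ell,\dots,z_L)$. By Minkowski's inequality, the norm of this term is at most
\[
\|W_\ell\,w(z_\ell,z_{\ell-1})\,e_{\ell-1}(z_{\ell-1})\|_q\le c_0\,\|W_{\ell-1}\,\delta_{\ell-1}(z_{\ell-1})\|_q .
\]
The lemma follows by induction from $\delta_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
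Since $W_k\ge1$, we have $\E|e_k(z_{k,j})|\le c_0\|W_k\delta_k(z_k)\|_{q_0}$, which tends to zero by Lemma~\ref{lem:moment}. Next,
\begin{equation}\label{eq:top}
\hat f-f=\hrho_L[uf_L-f]+\hrho_L[ue_L].
\end{equation}
The first term tends to zero in $L^1$ by the law of large numbers. The second has $L^1$ norm at most $c_0\|W_L\delta_L(z_L)\|_{q_0}$, which also tends to zero.
\end{proof}

\section{Proof of Theorem \ref{thm:variance}: Variance of Discrete Approximation}

\begin{proof}
Let $\eta_\ell=e_\ell-h_\ell'(g_\ell)\delta_\ell$. The mean value theorem and Assumption~\ref{ass:holder} give $|\eta_\ell|\le c_1|\delta_\ell|^{1+\alpha}$.

\medskip\noindent\textbf{Step 1. Three bounds.}
By \eqref{eq:back}, $\|D_\ell(z_\ell)\|\le c_0^{L-\ell}\,\E[W_\ell\mid z_\ell]$. Conditional Jensen's inequality then gives $\|D_\ell(z_\ell)X\|_2\le c_0^{L-\ell}\|W_\ell X\|_2$ for every real function $X$ of $z_1,\dots,z_\ell$ and the samples. Combine this with Assumption~\ref{ass:moment}, Lemma~\ref{lem:moment} for $q=2(1+\alpha)$, and $W_\ell|\delta_\ell|^{1+\alpha}\le|W_\ell\delta_\ell|^{1+\alpha}$. With all functions evaluated along the path, we get
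\begin{equation}\label{eq:three}
\|D_\ell\xi_\ell\|_2=\cO(1)\quad(\ell\ge2),\qquad
\|D_\ell e_\ell\|_2=\cO(m^{-1/2}),\qquad
\|D_\ell\eta_\ell\|_2=\cO(m^{-(1+\alpha)/2}).
\end{equation}
The first bound and $q_1=2$ give $\int\|\psi_\ell\|^2d\rho_\ell=\cO(1)$ for all $\ell\in[L]$. Also $\rho_\ell[\psi_\ell]=0$. For $\ell=L$ this is the definition of $f$, and for $\ell<L$ it follows from Fubini's theorem and $\rho_\ell[\xi_{\ell+1}(z,\cdot)]=0$.

\medskip\noindent\textbf{Step 2. A telescoping identity.}
Let $T_0=0$ and $T_\ell=\hrho_\ell[\psi_\ell+D_\ell e_\ell]$. By \eqref{eq:top}, $T_L=\hat f-f$. Multiply \eqref{eq:rec} by $D_\ell(z)h_\ell'(g_\ell(z))$ and integrate against $\rho_\ell$. By \eqref{eq:back}, almost surely
\[
\rho_\ell[D_\ell(e_\ell-\eta_\ell)]=T_{\ell-1}.
\]
This also holds for $\ell=1$, where both sides vanish. Summing $T_\ell-T_{\ell-1}$ over $\ell$ gives
\begin{equation}\label{eq:telescope}
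\hat f-f=\underbrace{\sum_{\ell=1}^L\hrho_\ell[\psi_\ell]}_{S}
+\underbrace{\sum_{\ell=1}^L(\hrho_\ell-\rho_\ell)[D_\ell e_\ell]}_{U}
+\underbrace{\sum_{\ell=1}^L\rho_\ell[D_\ell\eta_\ell]}_{N}.
\end{equation}

\medskip\noindent\textbf{Step 3. The second moment.}
The term $S$ is a sum of independent centered vectors, so
\[
\E\|S\|^2=\sum_{\ell=1}^L\frac1{m_\ell}\int\|\psi_\ell\|^2\,d\rho_\ell=\cO(m^{-1}).
\]
The sample in layer $\ell$ is independent of $e_\ell$, so the $\ell$-th term of $U$ has $L^2$ norm at most $m_\ell^{-1/2}\|D_\ell e_\ell\|_2$. Thus \eqref{eq:three} gives $\|U\|_2=\cO(m^{-1})$ and $\|N\|_2=\cO(m^{-(1+\alpha)/2})$. If $\alpha\le1$, we conclude that
\[
\big|\E\|\hat f-f\|^2-\E\|S\|^2\big|\le2\|S\|_2\|U+N\|_2+\|U+N\|_2^2=\cO(m^{-1-\alpha/2}).
\]

If $\alpha>1$, Assumption~\ref{ass:holder} makes every $h_\ell'$ constant. Then $N=0$, and \eqref{eq:rec} gives $\E e_\ell(z)=0$ for almost every $z$, by induction on $\ell$. Hence the $\ell$-th term of $U$ has mean zero given the sample of any single layer $k$: average over layer $\ell$ if $k\ne\ell$, and over the lower layers if $k=\ell$. Each term of $S$ depends on a single layer, so $\E[S^\top U]=0$. The error is then $\E\|U\|^2=\cO(m^{-2})$.
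\end{proof}

\section{Proof of Theorem \ref{thm:main}: Convex Formulation}\label{app:main}

\begin{proof}
(i) The bijections $\tau_\ell$ only rename nodes, which changes no integral. So we may assume that they are identities. Definition~\ref{def:nfr} then says
\begin{equation}\label{eq:plain}
\rho=\trho,\qquad w(z,\zeta)=\bar w(z,\zeta)/p_{\ell-1}(\zeta),\qquad u=\tu/p_L .
\end{equation}
Thus $R_\ell=\tilde R_\ell$ and $R_u=\tilde R_u$ by definition, and
\begin{equation}\label{eq:invariant}
w(z,\zeta)\,d\rho_{\ell-1}(\zeta)=\bar w(z,\zeta)\,d\sigma_{\ell-1}(\zeta),
\qquad u\,d\rho_L=\tu\,d\sigma_L .
\end{equation}
The forward pass \eqref{eq:forward} uses only these products. Hence $f_\ell=\bar f_\ell$ for all $\ell$, and $f=\int\bar f_L\,\tu\,d\sigma_L$.

\medskip\noindent
(ii) Take \eqref{eq:plain} as the definition of the network. Its integrals converge by \eqref{eq:invariant}. To place it in the function model, rename each node $z$ of layer $\ell=1,\dots,L$ in turn as $\tau_\ell^{-1}z=(z/p_{\ell-1})\circ\tau_{\ell-1}$. This is a bijection because $0<p_{\ell-1}<\infty$.

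\medskip\noindent
(iii) For the network \eqref{eq:plain}, apply Lemma~\ref{lem:square} to $A(\zeta)=\int|w(z,\zeta)|\,d\rho_\ell(z)$ and to $A=\|u\|$. By Tonelli's theorem and \eqref{eq:invariant},
\begin{align*}
\tilde R_\ell&=\sup_t\Big\{2\iint t(\zeta)\,|\bar w(z,\zeta)|\,d\sigma_{\ell-1}(\zeta)\,d\trho_\ell(z)-\int t^2\,d\trho_{\ell-1}\Big\},\\
\tilde R_u&=\sup_t\Big\{2\int t\,\|\tu\|\,d\sigma_L-\int t^2\,d\trho_L\Big\}.
\end{align*}
The first expression in braces is affine in $\trho$. The second is a convex function of $\tu$ plus an affine function of $\trho$. So both suprema are jointly convex. The loss is convex because the output is linear in $\tu$ and does not involve $\trho$.
\end{proof}

\section{Proofs of the Extensions}

\subsection{Proof of Theorem \ref{thm:exponents}}
\begin{proof}
By \eqref{eq:tR}, $\tilde R_\ell=\int B^b\,p^{1-ab}\,d\sigma_{\ell-1}$, where $B=\int|\bar w(z,\cdot)|^a\,d\trho_\ell(z)$ and $p=p_{\ell-1}$ are affine in $\trho$. If $b=1$, then $a=1$ and the integrand is $B$. If $b>1$, let $\gamma=(ab-1)/(b-1)\in[0,1]$. The convex function $s^b$ on $[0,\infty]$ is the supremum of its tangent lines $bt^{b-1}s-(b-1)t^b$. Put $s=B/p^\gamma$ and multiply by $p^\gamma$ to get
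\[
B^b\,p^{1-ab}=\sup_{t>0}\big\{b\,t^{b-1}B-(b-1)\,t^b\,p^\gamma\big\}.
\]
Since $p^\gamma$ is concave, this is a supremum of convex functions of $\trho$, and so its integral is convex. The same argument applies to $\tilde R_u$, with $(1,c)$ in place of $(a,b)$, $p=p_L$, and the convex function $B=\|\tu\|$. The loss is unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}
We first settle measurability. Suppose that a countable algebra $\mathcal A$ generates the $\sigma$-algebra of $\cY_{\ell-1}$. By the monotone class theorem, the maps $y\mapsto y(B)$ with $B\in\mathcal A$ generate that of $\cY_\ell$. So every $\cY_\ell$ is countably generated. Since $y^+(B)=\sup_{B'\in\mathcal A}y(B\cap B')$, the maps $y\mapsto|y|(B)$ and $F_\ell(\cdot;x)$ are measurable.

We also use Doob's measurable form of the Radon--Nikodym theorem \citep[Chapter~V]{DM}. For a probability measure $\pi$ on a countably generated space, it gives a jointly measurable $w$ such that, for each finite signed measure $y$, the function $w(y,\cdot)$ is a density of the part of $y$ that is absolutely continuous with respect to $\pi$. In particular, the set $\{y:y\ll\pi\}=\{y:\pi[|w(y,\cdot)|]=|y|[1]\}$ is measurable.

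\begin{proof}
A proper mixture of two probability measures dominates both, so $\cC$ is convex. The function $\Phi$ is convex by \eqref{eq:chi}, exactly as in Appendix~\ref{app:main}.

Take a continuous DNN with finite regularizers. Then $u$ is integrable, and so is every $w(z,\cdot)$ once null sets of nodes are deleted. Let $\tau_0$ be the identity, and put
\[
\tau_\ell z=(\tau_{\ell-1})_\#\big(w(z,\cdot)\rho_{\ell-1}\big),\qquad
\mu_\ell=(\tau_\ell)_\#\rho_\ell,\qquad v=(\tau_L)_\#(u\rho_L).
\]
By induction, $\tau_\ell$ is a measurable map into $\cY_\ell$ and $F_\ell(\tau_\ell z;x)=f_\ell(z;x)$. So the outputs agree. Pushforward preserves absolute continuity, so $(\mu,v)\in\cC$. For $t\ge0$ we have
\[
\int t\,d|\tau_\ell z|\le\int(t\circ\tau_{\ell-1})\,|w(z,\cdot)|\,d\rho_{\ell-1},
\qquad
\int t\,d|v|\le\int(t\circ\tau_L)\,\|u\|\,d\rho_L .
\]
Lemma~\ref{lem:square}, with test functions $t\circ\tau_{\ell-1}$ and $t\circ\tau_L$, now gives $\Phi\le Q$.

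Conversely, let $(\mu,v)\in\cC$. Take node spaces $(\cY_\ell,\mu_\ell)$, weights $w$ from Doob's theorem with $\pi=\mu_{\ell-1}$, and $u=dv/d\mu_L$. Then $w(y,\cdot)\mu_{\ell-1}=y$ for $\mu_\ell$-almost every $y$, and $|w(y,\cdot)|\mu_{\ell-1}\le|y|$ for every $y$. By induction, the integrals in \eqref{eq:forward} converge and $f_\ell=F_\ell$ almost everywhere. So the output is $\int F_L\,dv$, and Lemma~\ref{lem:square} gives $Q=\Phi$.
\end{proof}

\end{document}
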